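# Sharp limits to life-cycle de-risking under age-dependent risk preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much de-risking age-dependent risk aversion can explain. The setting is that of Lichtenstern, Shevchenko and Zagst (2019): a Black–Scholes market, deterministic income and floors, and HARA utilities, among which we admit the logarithm. A life-cycle profile consists of mean risky exposure $m$, in units of the growth-optimal portfolio, and mean consumption above the floor $q$, both divided by the mean cushion. With $\kappa$ the squared Sharpe ratio, every choice of the preference functions gives
$$\kappa\int_t^s\big(m(u)-m(s)\big)\,du<\int_t^s q(u)\,du\qquad(t<s).$$
General smooth time-additive utilities add at most $\kappa(s-t)^2/(2s)$ to the right side. In both classes the inequality is the only restriction on shape: a smooth positive profile that satisfies it is reproduced exactly when stretched over a sufficiently long horizon. On a fixed horizon there is a sharp threshold. HARA preferences reproduce every smooth, positive, nonincreasing glide path whose total decline is below $\min q/\kappa$. For any larger decline, some such path is out of reach of the whole time-additive class. For concave declining targets and a capped payout, we bound the HARA calibration error from below in closed form. The bound is attained in the limit of long horizons.

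## 1. Introduction

Life-cycle funds move their clients out of equities as retirement approaches. One explanation is the run-down of human capital (Bodie, Merton and Samuelson, 1992). Another is that risk aversion changes with age, as in Steffensen (2011) and Aase (2017). Lichtenstern, Shevchenko and Zagst (2019), called LSZ below, combine both in a HARA model with an age-dependent weight $a(t)$ and exponent $b(t)$. They take $a$ and $b$ to be exponentials and fit two curves: mean consumption, and mean risky exposure divided by mean wealth. The fit beats their benchmarks but is not exact. With two free functions and two curves, one might expect a richer parametrization to match any targets. We show that it cannot, and we locate the boundary.

Inverse portfolio problems have mostly been posed for other data. Black (1988), Cox and Leland (2000), He and Huang (1994) and Cox, Hobson and Obłój (2014) characterize optimal feedback rules, given at all wealth levels. Monin (2014) and Bernard, Chen and Vanduffel (2015) start from a distribution of wealth. Musiela and Zariphopoulou (2010) calibrate forward criteria to investment targets, and Angoshtari and Zariphopoulou (2026) start from a value function. Path-dependent strategies, such as a varying deterministic glide path, are known to be inefficient (Dybvig, 1988; Cox and Leland, 2000). This leaves open whether an optimizer can follow a glide path *on average*, which is what LSZ ask of their model.

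Besides LSZ and Steffensen (2011), the closest papers are Gollier and Zeckhauser (2002) and Back, Liu and Teguia (2019). The first characterizes the utilities for which a longer horizon raises risk-taking at given wealth. The second obtains declining allocations from relative risk aversion that increases with wealth. These papers concern the direction of the age effect, or its size for particular utilities. We know of no earlier sharp bound on its size over all preferences, and of no characterization of the attainable mean profiles.

Our contributions are the following. They concern exposure and consumption relative to the cushion, as defined in Section 2.

- We bound de-risking for all HARA preferences and for all smooth time-additive preferences (Theorems 2 and 3). Neither bound can be improved on any horizon (Proposition 4).
- We construct exact calibrations on every horizon. They show that HARA preferences already reach the best threshold available to the time-additive class (Theorem 5 and Corollary 6).
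- We characterize the smooth shapes that either class attains on some horizon (Theorem 7). This gives the long-horizon limit of the least HARA error for concave declining targets under a capped payout (Corollary 8).
- We show that the targets of LSZ lie at a positive uniform distance from their own model class, in which $b$ never vanishes (Proposition 9).

Section 2 sets up the model, Section 3 states the results, Section 4 applies them to the market of LSZ, and Section 5 concludes. The proofs are collected in Appendix A.

## 2. The financial market model and mean life-cycle profiles

The market is the complete Black–Scholes market of LSZ, with interest rate $r$, drift $\mu$, covariance matrix $\Sigma$, Brownian motion $W$ and market price of risk $\gamma\ne0$. Put $\kappa=\|\gamma\|^2$ and $B=\gamma'W$. The pricing kernel is $e^{-(r+\kappa/2)t-B(t)}$.

Income $y(t)$, the consumption floor $\bar c(t)$ and the terminal floor $F$ are deterministic. Initial wealth satisfies $v_0>F(0)$, where
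$$F(t)=\int_t^Te^{-r(s-t)}\big(\bar c(s)-y(s)\big)ds+e^{-r(T-t)}F .$$
The investor maximizes $\mathbb E[\int_0^TU_1(t,c(t))dt+U_2(V(T))]$. Write the inverse marginal utilities as $\bar c(t)+I_1(t,\zeta)$ and $F+I_2(\zeta)$. We consider three classes of preferences.

- **The time-additive class $\mathcal U$.** Here $I_1(t,\cdot)$ and $I_2$ map $(0,\infty)$ onto itself and have negative derivatives. The functions and these derivatives are jointly continuous and bounded in absolute value by $K(\zeta^K+\zeta^{-K})$ for some $K$.
- **The HARA class $\mathcal H\subset\mathcal U$.** Here $I_1(t,\zeta)=(1-b(t))(\zeta e^{\beta t}/a(t))^{-\theta(t)}$, with continuous $a>0$ and $b<1$, and risk tolerance $\theta=1/(1-b)$. The function $I_2$ has the same form with constants $\hat a,\hat b,\hat\theta$. Exponent zero means logarithmic utility.
- **The class $\mathcal H_0\subset\mathcal H$ of LSZ.** Here $b(t)\neq0$ for all $t$, and $\hat b\ne0$.

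By the martingale method (Karatzas and Shreve, 1998, Chapter 3), the optimal plan is
$$c^\star(s)-\bar c(s)=f_s(B(s)),\qquad V^\star(T)-F=\hat f(B(T)),\tag{1}$$
where $f_s(\xi)=I_1(s,\lambda e^{-(r+\kappa/2)s-\xi})$ and $\hat f(\xi)=I_2(\lambda e^{-(r+\kappa/2)T-\xi})$. The multiplier $\lambda$ makes the price of these payoffs equal to $v_0-F(0)$.

The *cushion* is $X(t)=V^\star(t)-F(t)$. The amounts held in the risky assets are $\Sigma^{-1}(\mu-r\mathbf 1)Y(t)$ for a scalar process $Y$. Define
$$x(t)=\mathbb E[X(t)],\qquad m(t)=\frac{\mathbb E[Y(t)]}{x(t)},\qquad q(t)=\frac{\mathbb E[c^\star(t)-\bar c(t)]}{x(t)} .$$
We call $m$ the *glide path*, $q$ the *payout ratio* and $(m,q)$ the *profile*. A profile is *attainable* in a class if some preferences in that class produce it exactly.

**Lemma 1.** *For preferences in $\mathcal U$, the functions $m$ and $q$ are positive and continuous, and*
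$$x'=(r+\kappa m-q)\,x .\tag{2}$$

The two curves fitted by LSZ are $\bar c+qx$ and $\Sigma^{-1}(\mu-r\mathbf 1)\,mx/(x+F(t))$. Fitting them therefore amounts to fitting $(m,q)$. Passing to the cushion removes the effect of income and floors, so what remains must be explained by preferences.

The market alone imposes no restriction. Investing the deterministic multiple $m(t)$ of the cushion and spending it at rate $q(t)$ produces any profile. All limits below come from optimality.

## 3. Solution: Limits and exact calibration

### 3.1 The limits to de-risking

**Theorem 2.** *For preferences in $\mathcal H$ and all $0\le t<s\le T$,*
$$\kappa\int_t^s\big(m(u)-m(s)\big)du<\int_t^sq(u)\,du .\tag{H}$$
*The same holds in $\mathcal U$ if, at every age and at $T$, relative risk aversion for the amount above the floor is nonincreasing in that amount.*

The expected excess return on the cushion is $\kappa m$. So (H) says that the expected return given up by de-risking must be covered by earlier spending. The reason is that the HARA investor holds one sub-account for each consumption date, with a constant multiple. The riskier accounts grow faster on average, so the overall multiple can fall only when they are paid out.

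Other utilities can do somewhat more. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $h=\Phi'/\bar\Phi$. The hazard rate $h$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. It satisfies $0<h'<1$, and $z<h(z)<z+1/z$ for $z>0$ (Gordon, 1941; Sampford, 1953).

**Theorem 3.** *Take preferences in $\mathcal U$ and $0\le t<s\le T$. Define $z$ by $h(z)=m(s)\sqrt{\kappa s}$. Then*
$$\kappa\int_t^sm(u)\,du<\int_t^sq(u)\,du+\log\frac{\bar\Phi(z)}{\bar\Phi\big(z+(s-t)\sqrt{\kappa/s}\big)} .\tag{3}$$
*In particular,*
$$\kappa\int_t^s\big(m(u)-m(s)\big)du<\int_t^sq(u)\,du+\frac{\kappa(s-t)^2}{2s}.\tag{U}$$

The logarithm in (3) is the value generated by a digital option. The last term of (U) is a Gaussian correction of the kind that appears in the Harnack inequality of Li and Yau (1986). The proofs use only properties of (1) that survive summation. Both theorems therefore also hold for the aggregate of a finite cohort of the same age whose members have different preferences in the respective class.

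**Proposition 4.** *Fix $T$, a continuous $q>0$ and $M>0$.*

1. *For each $s\in(0,T]$ there is a sequence in $\mathcal H$, with payout ratio $q$ and $m(s)=M$, along which the gap in (H) tends to zero for every $t<s$.*
2. *There is a sequence in $\mathcal U$, with payout ratio $q$ and $m(T)=M$, along which the gap in (3) for $s=T$ tends to zero for every $t<T$.*

### 3.2 Exact calibration on a fixed horizon

For nonincreasing glide paths, a pointwise version of (H) is sufficient.

**Theorem 5.** *Let $m\in C^1[0,T]$ be positive and nonincreasing. Let $q$ be continuous with $q(t)>\kappa(m(t)-m(T))$ for all $t$. Then $(m,q)$ is attainable in $\mathcal H$, with $\hat\theta=m(T)$ and*
$$m(t)-\frac{m'(t)}{q(t)}\le\theta(t)\le\Theta:=\max_{[0,T]}\Big\{m+\frac{|m'|}{q-\kappa(m-m(T))}\Big\}.$$

If $\Theta<1$, these preferences lie in $\mathcal H_0$. Together with Theorem 3, the construction gives an exact threshold.

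**Corollary 6.** *Fix $T$, a continuous $q>0$ and $M,\Delta>0$. Consider the nonincreasing $m\in C^1[0,T]$ with $m(0)=M+\Delta$ and $m(T)=M$.*

1. *If $\Delta<\min q/\kappa$, then $(m,q)$ is attainable in $\mathcal H$ for all of them.*
2. *If $\Delta>\min q/\kappa$, then for some of them $(m,q)$ is not attainable in $\mathcal U$.*

So no change of utility functions within $\mathcal U$ raises the threshold of the HARA model.

### 3.3 Characterization of the attainable shapes

Both (H) and (U) are unchanged when a profile is stretched in time, so they are conditions on its shape. The next theorem shows that there are no others. It does not require $m$ to be monotone.

**Theorem 7.** *Let $m_0\in C^1[0,1]$ and $q_0\in C[0,1]$ be positive. For $T>0$ put $m(t)=m_0(t/T)$ and $q(t)=q_0(t/T)$. The following are equivalent.*

- *(a) The profile $(m,q)$ is attainable in $\mathcal H$ for some $T$.*
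- *(b) It is attainable in $\mathcal H$ for all sufficiently large $T$.*
- *(c) The pair $(m_0,q_0)$ satisfies (H) for all $0\le t<s\le1$.*

*In (b) one can take $\hat\theta=m(T)$ and $\theta=m-m'/q+O(T^{-2})$, uniformly on $[0,T]$.*

*The same equivalence holds with $\mathcal U$ in place of $\mathcal H$ and (U) in place of (H). In that case the utilities in (b) can be taken to have increasing relative risk aversion for the amount above the floor.*

If $\max m_0<1$, the HARA preferences in (b) lie in $\mathcal H_0$ for large $T$.

As an example, take a linear glide path with total decline $\Delta$ and a constant payout ratio. It is attainable on some horizon exactly when
$$\Delta<\frac{2q}{\kappa}\quad\text{in }\mathcal H,\qquad\qquad\Delta<\frac{2q}{\kappa}+1\quad\text{in }\mathcal U .$$
Here the freedom to choose arbitrary utilities is worth exactly one unit of the growth-optimal portfolio.

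When a target violates (H), we can compute how closely it can be approached. Concave targets include the common design that is flat at first and linear afterwards. For a function $g$ on $[0,1]$ write $\bar g(u)=u^{-1}\int_0^ug$.

**Corollary 8.** *Let $g$ be positive, continuous, concave and nonincreasing on $[0,1]$. Let $q_*>0$ and $p=q_*/\kappa$, and assume $\bar g(1)-g(1)>p$. Let $\tau$ be the smallest solution of $\bar g(\tau)-g(\tau)=p$, and put*
$$\mathcal E=\tfrac12\big(g(\tau)-g(1)+p\log\tau\big)>0 .$$
*On every horizon, all preferences in $\mathcal H$ with $q\le q_*$ satisfy $\max_t|m(t)-g(t/T)|>\mathcal E$. Conversely, for each $\varepsilon>\mathcal E$ and all sufficiently large $T$, some preferences in $\mathcal H$ with $q\equiv q_*$ have error below $\varepsilon$.*

For a linear target with decline $\Delta>2p$, this gives $\mathcal E=\frac12\big(\Delta-2p-p\log\frac{\Delta}{2p}\big)$.

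## 4. Analysis of common glide paths: A case study

We use the market of LSZ: one stock, $r=0.5\%$, $\mu=5\%$, volatility $20\%$ and $T=40$. Then $\kappa=0.050625$, and the equity share of the cushion is $1.125\,m$.

### 4.1 Two rules of thumb

Suppose there is no income and there are no floors, so that the cushion is wealth itself. The $(100-\text{age})\%$ rule lowers the equity share linearly from $75\%$ to $35\%$. In $\mathcal H$ we obtain the following.

| Annual payout ratio | Conclusion | By |
|---|---|---|
| constant and above $1.8\%$ | matched exactly | Theorem 5 |
| at most $0.9\%$ on average | cannot be matched | Theorem 2 |
| at most $0.5\%$ at all ages | missed by over $5.6$ percentage points at some age | Corollary 8 |

Next consider a fund that holds $100\%$ equities for 30 years and then moves linearly to $25\%$. Apply (3) with $t=20$ and $s=40$. The left side is $0.731$. Since $h(z)=0.3162\ldots<h(-0.92)$ and the logarithm increases in $z$, the logarithm is below $0.344$. Hence no investor in $\mathcal U$ follows this path on average unless the payout ratio over the last 20 years averages more than $1.9\%$.

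### 4.2 The targets of LSZ

In thousands of euros, LSZ take $v_0=250$, $F=435.125$, $y(t)=25.930\,e^{0.0207t}$ and $\bar c(t)=14.737\,e^{0.0193t}$, with the last two coefficients rounded here. Their targets for mean consumption and for the equity share of mean wealth are
$$c(t)=37.732-0.025(t-26)^2,\qquad\pi(t)=0.75-0.01t .$$
Numerical integration gives $m(0)\approx0.31$ and $m(T)\approx0.49$ for these targets. The falling equity share in that study is thus due to income and floors, and the multiple itself ends higher than it starts. This agrees with the decreasing risk aversion that LSZ estimate. Their residual error still cannot be removed by abandoning exponential $a$ and $b$.

**Proposition 9.** *There is $\varepsilon_0>0$ such that all preferences in $\mathcal H_0$ miss one of the targets $c,\pi$ by a relative error of at least $\varepsilon_0$ at some age.*

The proof uses that $b$ keeps one sign, as it does in every estimate reported by LSZ. It gives no explicit value of $\varepsilon_0$.

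## 5. Conclusion

In the HARA model, age-dependent risk aversion lowers the mean multiple only to the extent that the investor spends out of the cushion. Inequality (H) gives the exact rate of exchange, and (U) gives what other smooth time-additive utilities can add. A glide path beyond these limits needs another explanation, such as non-additive preferences, trading constraints or a different market.

Our necessary conditions hold on every horizon. Their sufficiency is proved only for long horizons, while on a fixed horizon we have the stronger sufficient condition of Theorem 5. An explicit description of all attainable profiles for a given $T$ remains open.

## References

- Aase, K. K. (2017). The investment horizon problem: a possible resolution. *Stochastics* 89, 115–141.
- Angoshtari, B., Zariphopoulou, T. (2026). On the solvability and regularization of inverse investment problems. arXiv:2612.27535.
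- Back, K., Liu, R., Teguia, A. (2019). Increasing risk aversion and life-cycle investing. *Math. Financ. Econ.* 13, 287–302.
- Bernard, C., Chen, J. S., Vanduffel, S. (2015). Rationalizing investors' choices. *J. Math. Econ.* 59, 10–23.
- Bhatia, R., Davis, C. (2000). A better bound on the variance. *Amer. Math. Monthly* 107, 353–357.
- Black, F. (1988). Individual investment and consumption under uncertainty. In *Portfolio Insurance: A Guide to Dynamic Hedging*. Wiley.
- Bodie, Z., Merton, R. C., Samuelson, W. F. (1992). Labor supply flexibility and portfolio choice in a life cycle model. *J. Econ. Dyn. Control* 16, 427–449.
- Cox, A. M. G., Hobson, D., Obłój, J. (2014). Utility theory front to back. *Int. J. Theor. Appl. Finance* 17. arXiv:1101.3572.
- Cox, J. C., Leland, H. E. (2000). On dynamic investment strategies. *J. Econ. Dyn. Control* 24, 1859–1880.
- Dybvig, P. H. (1988). Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market. *Rev. Financ. Stud.* 1, 67–88.
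- Gollier, C., Zeckhauser, R. J. (2002). Horizon length and portfolio risk. *J. Risk Uncertain.* 24, 195–212.
- Gordon, R. D. (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Stat.* 12, 364–366.
- He, H., Huang, C. (1994). Consumption-portfolio policies: an inverse optimal problem. *J. Econ. Theory* 62, 257–293.
- Karatzas, I., Shreve, S. E. (1998). *Methods of Mathematical Finance*. Springer.
- Karlin, S., Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* 13, 1251–1279.
- Li, P., Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156, 153–201.
- Lichtenstern, A., Shevchenko, P. V., Zagst, R. (2019). Optimal life-cycle consumption and investment decisions under age-dependent risk preferences. arXiv:1908.09976.
- Monin, P. (2014). On a dynamic adaptation of the Distribution Builder approach to investment decisions. *Quant. Finance* 14. arXiv:1301.0907.
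- Musiela, M., Zariphopoulou, T. (2010). Portfolio choice under space-time monotone performance criteria. *SIAM J. Financ. Math.* 1, 326–365.
- Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Stat.* 24, 130–132.
- Steffensen, M. (2011). Optimal consumption and investment under time-varying relative risk aversion. *J. Econ. Dyn. Control* 35, 659–667.

## Appendix A. Proofs

### A.1 Mean profiles and the limits to de-risking

**Proof of Lemma 1.** Under the pricing measure, $B$ has drift $-\kappa$. Pricing and hedging (1) gives $X(t)=v(t,B(t))$ and $Y(t)=\partial_\xi v(t,B(t))$, where
$$v(t,\xi)=\int_t^Te^{-r(s-t)}\mathbb E f_s\big(\xi+B(s-t)-\kappa(s-t)\big)ds+e^{-r(T-t)}\mathbb E\hat f\big(\xi+B(T-t)-\kappa(T-t)\big).$$
Put $A_s(d)=\mathbb Ef_s(B(s)-d)$ and $\hat A(d)=\mathbb E\hat f(B(T)-d)$. Independence of increments yields
$$x(t)=\int_t^Te^{-r(s-t)}A_s(\kappa(s-t))\,ds+e^{-r(T-t)}\hat A(\kappa(T-t)).\tag{4}$$
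The product $mx$ is given by the same expression with $-A_s'$ and $-\hat A'$ in place of $A_s$ and $\hat A$. Also $qx=A_t(0)$. The growth bounds justify differentiation under the expectations. Positivity and continuity follow, and differentiating (4) gives (2). ∎

**Normalization.** Discounting all amounts at rate $r$ leaves $m$ and $q$ unchanged. The time change $t\mapsto\kappa t$ makes $B$ a standard Brownian motion and replaces $q$ by $q/\kappa$. Until the end of Section A.3 we therefore take $r=0$ and $\kappa=1$.

By (2), $\int_t^s(m-q)=\log(x(s)/x(t))$. Dropping the positive contribution of the dates in $[t,s]$ from (4) gives
$$x(t)>\mathbb E\,v\big(s,B(s)-(s-t)\big).\tag{5}$$

**Proof of Theorem 2.** The derivative of $\log f_s$ at $\xi$ is the reciprocal of relative risk aversion at the amount $f_s(\xi)$. So every $f_s$ is log-convex, and so is $\hat f$. By Hölder's inequality, sums and integrals of log-convex functions are log-convex. Hence $d\mapsto\log\mathbb Ev(s,B(s)-d)$ is convex. At $d=0$ it has value $\log x(s)$ and slope $-m(s)$. Now (5) gives $x(t)>x(s)e^{-m(s)(s-t)}$, which is (H). ∎

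**Proof of Theorem 3.** We use the sign-change argument of Karlin and Novikoff (1963). Let $G$ be standard normal, $d=(s-t)/\sqrt s$ and $\phi(\xi)=v(s,\sqrt s\,\xi)/x(s)$. The function $\phi$ is positive and increasing, with $\mathbb E\phi(G)=1$. Gaussian integration by parts gives
$$\mathbb E[G\phi(G)]=\mathbb E\phi'(G)=m(s)\sqrt s=h(z).$$
The step function $\phi_0=\mathbf 1_{(z,\infty)}/\bar\Phi(z)$ has the same two moments. Thus $\mathbb E[(\phi-\phi_0)(G)L(G)]=0$ for every affine $L$.

The difference $\phi-\phi_0$ is positive on $(-\infty,z]$ and increasing on $(z,\infty)$. It cannot be nonnegative on all of $(z,\infty)$, by the choice $L=1$. It cannot be nonpositive on all of $(z,\infty)$, by the choice $L(\xi)=z-\xi$. So it changes from negative to positive at some $z'>z$.

Let $L$ agree with $e^{-d\xi}$ at $z$ and $z'$. By convexity, $(\phi-\phi_0)(\xi)\,(e^{-d\xi}-L(\xi))\ge0$ for all $\xi$. Therefore
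$$\mathbb E\phi(G-d)=e^{-d^2/2}\,\mathbb E[\phi(G)e^{-dG}]\ge e^{-d^2/2}\,\mathbb E[\phi_0(G)e^{-dG}]=\frac{\bar\Phi(z+d)}{\bar\Phi(z)} .$$
By (5), the left side is less than $x(t)/x(s)$. This proves (3). Since $h'<1$, the logarithm in (3) equals $\int_0^dh(z+u)du\le h(z)d+d^2/2$, which gives (U). ∎

**Building blocks.** For a date $s$ and a parameter $\vartheta$, we use payoffs $\psi_{s,\vartheta}$ with kernels $k_{s,\vartheta}(u)=\mathbb E\psi_{s,\vartheta}(B(s)-u)$. There are two families. The *power family* is
$$\psi(\xi)=e^{\vartheta\xi-\vartheta^2s/2},\qquad k(u)=e^{-\vartheta u},\qquad\vartheta>0 .$$
For the *Gaussian family*, fix $\alpha,\omega>0$. For $\vartheta>\alpha$ put $\rho=\sqrt{s+\omega^2}$ and $z=h^{-1}(\rho(\vartheta-\alpha))$, and set
$$\psi(\xi)=\frac{e^{\alpha\xi-\alpha^2s/2}}{\bar\Phi(z)}\,\Phi\Big(\frac{\xi-\alpha s-\rho z}{\omega}\Big),\qquad k(u)=e^{-\alpha u}\,\frac{\bar\Phi(z+u/\rho)}{\bar\Phi(z)} .$$
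To verify this kernel, note that the exponential factor shifts the mean of $B(s)$ by $\alpha s$, and use $\mathbb E\,\Phi((B(s)-d)/\omega)=\bar\Phi(d/\rho)$.

Let $\ell=-k'/k$. It equals $\vartheta$ in the power family and $\alpha+h(z+u/\rho)/\rho$ in the Gaussian family. In both cases $k(0)=1$, $\ell(0)=\vartheta$ and $0<k(u)\le1$ for $u\ge0$.

Each $\psi$ maps $\mathbb R$ onto $(0,\infty)$ with positive derivative, and $\psi$ and $\psi'$ grow at most exponentially. Suppose $f_s$ and $\hat f$ are positive multiples of such payoffs, with coefficients and parameters continuous in $s$, and with total price $v_0-F(0)$. Then the formulas after (1), with $\lambda=1$, define preferences in $\mathcal U$ for which this plan is optimal. The power family gives preferences in $\mathcal H$, because $a(s)$ and $\hat a$ absorb the coefficients. The Gaussian payoffs are strictly log-concave, so they give increasing relative risk aversion.

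**Proof of Proposition 4.** Take a continuous $\theta>0$ and a terminal kernel $\hat k$ from either family. The linear Volterra equation
$$\tilde x(t)=\int_t^Tq(u)\tilde x(u)e^{-\theta(u)(u-t)}du+\hat k(T-t)$$
has a continuous solution with $0<\tilde x\le e^{T\max q}$, by its Neumann series. Let $f_u=q(u)\tilde x(u)\psi_{u,\theta(u)}$ in the power family, and let $\hat f$ be the payoff of $\hat k$. By (4), this plan has mean cushion $\tilde x$ and payout ratio $q$. Multiplying it by a constant meets the budget and keeps the profile.

For part 1, take $\theta_n(u)=M+n(s-u)^+$ and $\hat k(u)=e^{-Mu}$. On $[s,T]$ the solution does not depend on $n$, and $m=M$ there. For $t<s$, dominated convergence gives
$$\tilde x_n(t)-\tilde x(s)e^{-M(s-t)}=\int_t^sq(u)\tilde x_n(u)e^{-\theta_n(u)(u-t)}du\to0 .$$

For part 2, take $\theta_n\equiv n$ and the Gaussian kernel at date $T$ with $\vartheta=M$ and $\alpha=\omega=1/n<M$. Then $m(T)=M$ and $\tilde x_n(T)=1$. Moreover $\tilde x_n(t)\to\bar\Phi(z+(T-t)/\sqrt T)/\bar\Phi(z)$, where $h(z)=M\sqrt T$. ∎

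### A.2 Exact calibration on a fixed horizon

Fix a positive target $(m,q)$ with $m\in C^1$ and $q$ continuous. Fix also one of the two families, with $\alpha<m(T)$ in the Gaussian case. For $t\le s$ define
$$w(t,s,\vartheta)=e^{\int_t^s(m-q)}\,k_{s,\vartheta}(s-t),\qquad D(t,s,\vartheta)=\ell_{s,\vartheta}(s-t)-m(t),$$
$$H(t,s,\vartheta)=w\,\big(D^2-\ell'_{s,\vartheta}(s-t)\big).$$
Given a parameter function $\theta$, write
$$\langle J\rangle_t=\int_t^Tq(s)J(t,s,\theta(s))\,ds+J(t,T,m(T))$$
for any function $J$ of these three variables. Our constructions solve the equation
$$q(t)\big(\theta(t)-m(t)\big)=-m'(t)+\langle H\rangle_t .\tag{6}$$

**Lemma 10.** *Let $\theta$ be continuous, take values in the parameter range of the family, and solve (6) on $[t_0,T]$. Then $\langle w\rangle_t=1$ and $\langle wD\rangle_t=0$ on $[t_0,T]$. If $t_0=0$, then $(m,q)$ is attainable with payoffs from this family.*

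**Proof.** We have $\partial_tw=w(q(t)+D)$ and $\partial_tD=-\ell'-m'(t)$. At $s=t$ we have $w=1$ and $D=\theta(t)-m(t)$. Hence $P=\langle w\rangle$ and $R=\langle wD\rangle$ satisfy
$$P'=q(P-1)+R,$$
$$R'=-q(\theta-m)+qR+\langle H\rangle-m'P=qR-m'(P-1),$$
where the last step uses (6). This is a homogeneous linear system for $(P-1,R)$, and both components vanish at $T$. So both vanish on $[t_0,T]$.

If $t_0=0$, put $\tilde x(t)=(v_0-F(0))\exp\int_0^t(m-q)$ and choose
$$f_s=q(s)\tilde x(s)\psi_{s,\theta(s)},\qquad\hat f=\tilde x(T)\psi_{T,m(T)} .$$
By (4), the mean cushion is $\tilde xP=\tilde x$. Thus the budget is met and the payout ratio is $q$. By (2), the glide path is $m$. ∎

**Truncation.** Let $\mathcal J(s)$ be compact intervals of admissible parameters whose endpoints are continuous in $s$. Replace $\theta(s)$ inside $\langle H\rangle_t$ by its projection onto $\mathcal J(s)$. The integrand is then continuous and globally Lipschitz in the unknown. Picard iteration for Volterra equations gives a continuous solution of this truncated equation on $[0,T]$. It solves (6) on any interval $[t_0,T]$ on which $\theta(s)\in\mathcal J(s)$.

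**Proof of Theorem 5.** Use the power family and $\mathcal J(s)=[m(T),\Theta+1]$. Here $H=wD^2\ge0$, so the truncated solution satisfies $\theta\ge m-m'/q\ge m(T)$. Also $\theta(T)=m(T)+|m'(T)|/q(T)\le\Theta$.

Suppose $\theta$ exceeds $\Theta$ somewhere. Then it takes some value $L\in(\Theta,\Theta+1)$. Let $t_0$ be the last time at which it does. On $[t_0,T]$ the truncation is inactive, so Lemma 10 applies.

The weights $q(s)w(t_0,s,\theta(s))\,ds$ on the values $\theta(s)$, together with the terminal weight on the value $m(T)$, therefore form a probability distribution on $[m(T),L]$. Its mean is $m(t_0)$ and its variance is $\langle H\rangle_{t_0}$. The function $(L-\vartheta)(\vartheta-m(T))$ is nonnegative on this interval. Taking its mean gives the bound of Bhatia and Davis (2000),
$$\langle H\rangle_{t_0}\le\big(L-m(t_0)\big)\big(m(t_0)-m(T)\big).$$
Inserting this in (6) yields
$$\big(L-m(t_0)\big)\big(q(t_0)-m(t_0)+m(T)\big)\le|m'(t_0)| .$$
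Hence $L\le\Theta$, a contradiction. So $\theta\le\Theta$ everywhere, (6) holds on $[0,T]$, and Lemma 10 completes the proof. ∎

**Proof of Corollary 6.** Part 1 follows from Theorem 5. For part 2, choose $s\in(0,T)$ with $q(s)<\Delta$. For $t<s$ close enough to $s$,
$$\int_t^sq+\frac{(s-t)^2}{2s}<\Delta(s-t).$$
Let $m$ equal $M+\Delta$ on $[0,s-\delta]$ and $M$ on $[s,T]$, with a smooth monotone transition. For small $\delta$ it violates (U). ∎

### A.3 The attainable shapes

**Proof of Theorem 7.** Clearly (b) implies (a). Theorems 2 and 3 show that (a) implies (c), because both sides of each inequality scale linearly with $T$.

Assume (c). Below, $K$ denotes constants independent of $T$, and $u=s-t$.

*Step 1: a uniform margin.* Put
$$\Gamma(t,s)=m(s)+\frac1{s-t}\int_t^s(q-m),\qquad\Gamma(s,s)=q(s).$$
As a function of $(t/T,s/T)$, this is continuous on a compact triangle and does not depend on $T$. Under (H) it is positive, so $\Gamma\ge3\eta$ for some $\eta>0$.

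Under (U), consider the continuous functions $\Gamma+u/(2(s+\epsilon T))$. They increase as $\epsilon\downarrow0$, and at each point of the triangle one of them is positive. By compactness, there are $\epsilon,\eta>0$, independent of $T$, with
$$\Gamma(t,s)+\frac{u}{2(s+\epsilon T)}\ge3\eta .\tag{7}$$

*Step 2: kernel estimates.* Let $\alpha=\frac12\min m_0$, $\delta=T^{-3/4}$ and $\mathcal J(s)=[m(s)-\delta,m(s)+\delta]$. Take $T$ so large that $\delta\le\min(\eta,\alpha/2)$. Under (H) use the power family. Under (U) use the Gaussian family with this $\alpha$ and $\omega^2=\epsilon T$. We claim that, for large $T$ and all $\vartheta\in\mathcal J(s)$,
$$w\le e^{-\eta u},\qquad|D|\le|\vartheta-m(s)|+\frac{Ku}{T},\qquad|\ell'|\le\frac KT .\tag{8}$$

For the power family, $\log w=-u(\Gamma+\vartheta-m(s))$ and $\ell'=0$. Together with $|m'|\le K/T$, this gives (8).

For the Gaussian family, $0<\ell'<\rho^{-2}\le1/(\epsilon T)$, which gives the last two estimates. Next, $h(z)=\rho(\vartheta-\alpha)\ge\alpha\sqrt{\epsilon T}/2$. So $z$ and $\rho$ tend to infinity with $T$, uniformly in $s$ and $\vartheta$. For large $T$, the bounds on $h$ give
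$$\ell(u)\ge\alpha+\frac z\rho+\frac u{\rho^2}\ge\vartheta-\frac1{z\rho}+\frac u{\rho^2}\ge\vartheta-\eta+\frac{u}{s+\epsilon T}.$$
Integrating and using (7), we get
$$\log w\le-u\Big(\Gamma+\frac u{2(s+\epsilon T)}-\delta-\eta\Big)\le-\eta u .$$

*Step 3: removing the truncation.* By (8), the solution of the truncated equation satisfies
$$|\langle H\rangle_t|\le K\Big(\int_0^\infty+\sup_{u\ge0}\Big)e^{-\eta u}\Big[\Big(\delta+\frac uT\Big)^2+\frac1T\Big]\le\frac KT .$$
Here the integral over $u$ accounts for consumption and the supremum for the terminal term. Since $q\ge\min q_0>0$ and $|m'|\le K/T$, it follows that $|\theta-m|\le K/T<\delta$ for large $T$. The truncation is inactive, and Lemma 10 proves (b).

In the power family we now have $|D|\le K(1+u)/T$ and $\ell'=0$. So $\langle H\rangle=O(T^{-2})$, and (6) gives the stated expansion of $\theta$. ∎

**Proof of Corollary 8.** Measure time as a fraction of $T$.

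*Lower bound.* Inequality (H) with $t=0$ gives $m>\bar m-p$. Hence $\bar m'(u)=(m(u)-\bar m(u))/u>-p/u$, and
$$m(1)>\bar m(1)-p>\bar m(\tau)-p+p\log\tau .$$
If $|m-g|\le\varepsilon$, this yields $g(1)+\varepsilon>g(\tau)-\varepsilon+p\log\tau$. That is, $\varepsilon>\mathcal E$.

*Construction.* Let $g_*=g$ on $[0,\tau]$ and $g_*(u)=g(\tau)-p\log(u/\tau)$ on $[\tau,1]$. This function is nonincreasing. It satisfies $\bar g_*-g_*\le p$, with equality on $[\tau,1]$ by direct integration.

Concavity gives $p=\bar g(\tau)-g(\tau)\le-\tau g'(\tau+)/2$. So $g_*-g$ is convex on $[\tau,1]$ and starts from zero with positive slope. It therefore increases to its final value $2\mathcal E$, which shows $\mathcal E>0$. Consequently $g_*-\mathcal E$ is within $\mathcal E$ of $g$. It is positive, because its minimum is $g(1)+\mathcal E$.

The average of a nonincreasing function over $[t,s]$ is at most its average over $[0,s]$. For $\delta\in(0,1)$, the glide path $(1-\delta)(g_*-\mathcal E)$ with payout ratio $p$ therefore has $\Gamma\ge\delta p$. Every sufficiently close uniform approximation by a $C^1$ function is still positive and satisfies (H). Choose $\delta$ small and apply Theorem 7. ∎

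### A.4 The case study

**Proof of Proposition 9.** We return to the original units and write $\bar Y=mx$. In $\mathcal H$, formula (4) reads
$$x(t)=\int_t^Tq(s)x(s)e^{-(r+\kappa\theta(s))(s-t)}ds+x(T)e^{-(r+\kappa\hat\theta)(T-t)} .$$
The formula for $\bar Y$ has the extra factors $\theta(s)$ and $\hat\theta$. In particular $\hat\theta=m(T)$. In $\mathcal H_0$ the continuous function $b$ has constant sign, so one of two alternatives holds.

- If $b>0$, then $\theta>1$, and hence $m(0)\ge\min(1,m(T))$.
- If $b<0$, then $\theta<1$, and hence the following function is nonincreasing:
$$N(t)=e^{-(r+\kappa)t}\Big(\bar Y(t)-\bar Y(T)e^{-(r+\kappa m(T))(T-t)}\Big).$$

Suppose a sequence in $\mathcal H_0$ approaches both targets uniformly. By (2), mean wealth then converges uniformly to the solution of
$$\bar V'=(0.005+0.045\,\pi)\bar V+y-c,\qquad\bar V(0)=250 .$$
So $x$ and $\bar Y$ converge uniformly to $\bar V-F(t)$ and $\pi\bar V/1.125$. These limits must satisfy one of the two alternatives. We rule out both.

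The inequality $e^u\ge1+u+u^2/2$ gives $y-c\ge5.08-0.764t+0.0305t^2>0$. Hence
$$\bar V(T)\ge250e^{1.19}+\int_0^{40}(y-c)\,dt>821+274>1000 .$$
It follows that $\bar Y(T)>311$ and
$$m(T)=\frac{0.35}{1.125}\cdot\frac{\bar V(T)}{\bar V(T)-435.125}\in(0.311,\,0.551).$$

Direct integration gives $F(0)=795.4-1443.2+356.3$ up to rounding, and $F(0)<-291.5$. So $m(0)<166.67/541.5<0.308$, and the first alternative fails.

Finally, $\bar Y'(0)>7.63$ and $(r+\kappa)\bar Y(0)<9.28$. Therefore
$$N'(0)=\bar Y'(0)-(r+\kappa)\bar Y(0)+\kappa(1-m(T))\,\bar Y(T)\,e^{-(r+\kappa m(T))T}$$
$$>-1.65+0.050625\cdot0.449\cdot311\cdot e^{-1.316}>0.2 .$$
The second alternative fails as well. ∎
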